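# ONE COORDINATE PER AUDIT: AN ELEMENTARY PROOF OF THE STALE–FRESH SEPARATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A router that chooses among frozen imputers can be misled by any amount of outdated evidence, yet recover once it has enough current evidence. Anonymous (2027) establish this *stale–fresh separation* through a two-environment lower bound and a time-uniform upper bound for ridge selection. We reprove both halves under the original assumptions and with the original constants. The upper bound is the substantive half, and we derive it from one change of basis and one scalar integral. In the chosen basis an audit moves a single coordinate, and that same coordinate is the normalized noise in the current prediction. The proof needs no multivariate integral, no rank-one update formula, and no cited concentration inequality. The potential function is the classical one; what becomes simpler is its analysis.

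## 1 INTRODUCTION

Guarantees for adaptive model selection usually pass through a vector concentration inequality. Because the next context may depend on earlier noise, the estimator must be controlled in a direction that is not known in advance. The standard solution builds a supermartingale for every direction and integrates the whole family against a Gaussian measure.

Anonymous (2027) take this route in their study of *continual competence routing*. Their main result has two parts. Theorem 1 says that historical coverage, however strong, cannot reveal which expert wins after a reset. Theorem 2 bounds the excess loss of a ridge selector in terms of post-reset coverage.

Our proof chooses coordinates after the current context has been seen. We make the design matrix the identity and put the context on the first axis. All other coordinates then play no part in that round: the audit leaves them unchanged, and the prediction does not use them. What remains is a one-dimensional inequality.

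This paper gives three arguments:

1. We prove the upper bound at full strength, including adaptive contexts, unbounded sub-Gaussian noise, all times simultaneously, and the exact radius.
2. We obtain the lower bound, together with its conditional and cumulative forms, from one pathwise inequality.
3. We show that the upper bound implies the vector self-normalized inequality up to lower-order terms. Proofs of that inequality are therefore the right standard of comparison.

## 2 Related Work

**Gaussian mixtures.** The scalar normal mixture goes back to Robbins and Siegmund (1970), and the maximal inequality used with it to Ville (1939). Multivariate mixtures appear in de la Peña et al. (2004). Abbasi-Yadkori et al. (2011) give the standard proof for ridge regression, which Anonymous (2027) follow. We use the same potential and the same split of the ridge error into noise and bias, but integrate over only one real variable.

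**Round-by-round arguments.** Dani et al. (2008) track the normalized error one observation at a time, obtaining a larger radius. The closest work is Maran and Szepesvári (2026, Lemma C.2), who verify the supermartingale property of the classical potential directly. They use the rank-one inverse and determinant formulas to write its logarithmic increment as a quadratic in the noise. Whitening is also standard: Abbasi-Yadkori et al. (2011, Lemma 4) use it to update the determinant, and Martinez-Taboada et al. (2025) combine it with Pinelis' inequality for other noise classes. We use one aligned whitening for the determinant, the quadratic form and the prediction error together, so the increment is never expanded.

**Variational and regret-based arguments.** Ziemann (2025) recovers the log-determinant bound from a PAC-Bayes inequality with Gaussian prior and posterior. Chen et al. (2026) derive self-normalized bounds from regret guarantees for online regression. These methods reach settings that we do not treat, and they rely on tools that our proof does not need.

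**Two-point lower bounds.** The lower bound is an instance of the two-point method (Le Cam, 1973). We keep the environments of Anonymous (2027), and replace their comparison of conditional laws by a standard coupling.

## 3 Problem and Method

### 3.1 Routing with sparse audits

There are $K\ge2$ experts. Let $\mathcal G_t$ be the information available at decision $t$, including the context $x_t\in\mathbb R^d$. A causal router chooses $I_t$ from this information and private randomness. An audit indicator $A_t\sim\mathrm{Bernoulli}(p)$ is then drawn independently of $\mathcal G_t$, that randomness, and the loss vector $Y_t\in\mathbb R^K$, taken jointly. The losses are revealed if $A_t=1$, so $A_t$ and $A_tY_t$ are $\mathcal G_{t+1}$-measurable. Write

$$\mu_{m,t}=\mathbb E[Y_{m,t}\mid\mathcal G_t],\qquad r_t(i)=\max_j(\mu_{i,t}-\mu_{j,t}).$$

Evaluation excess $r_t^{\rm eval}$ is defined in the same way from evaluation risks $\mu^{\rm eval}_{m,t}$. The two sets of risks are *calibrated* if, for every $t$,

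$$\inf_{a\in\mathbb R}\max_m|\mu_{m,t}-\mu^{\rm eval}_{m,t}-a|\le\delta_{\rm audit}.\tag{1}$$

### 3.2 The fresh ridge selector

Fix $\lambda>0$ and a reset time $\tau$. For $t\ge\tau$, define

$$G_t=\lambda I+\sum_{s=\tau}^{t-1}A_sx_sx_s^\top,\qquad u_t=x_t^\top G_t^{-1}x_t,\qquad \widehat\theta_{m,t}=G_t^{-1}\sum_{s=\tau}^{t-1}A_sx_sY_{m,s}.$$

The fresh selector is any $I_t^+\in\arg\min_m x_t^\top\widehat\theta_{m,t}$. The all-history design is $G_t^{\rm all}=\lambda I+\sum_{s<t}A_sx_sx_s^\top$.

The upper bound assumes fixed vectors $v_{ij}$, with $\|v_{ij}\|_2\le S$, such that for $t\ge\tau$ and $z\in\mathbb R$,

$$\mu_{i,t}-\mu_{j,t}=x_t^\top v_{ij},\qquad \mathbb E[e^{z\zeta_{ij,t}}\mid\mathcal G_t]\le e^{z^2\sigma^2/2},\tag{2}$$

where $\zeta_{ij,t}=Y_{i,t}-Y_{j,t}-x_t^\top v_{ij}$. Contexts may depend arbitrarily on past feedback.

### 3.3 Aligned coordinates

Factor $G_t=RR^\top$. The vector $R^{-1}x_t$ has length $\sqrt{u_t}$, so some orthogonal matrix $O$ sends it to $\sqrt{u_t}\,e_1$. Then $C=OR^{-1}$ satisfies

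$$CG_tC^\top=I,\qquad Cx_t=\sqrt{u_t}\,e_1.\tag{3}$$

We choose a new $C$ in each round. It is used only in the analysis.

## 4 Why One Coordinate Is Enough

We state the results here and give complete proofs in Appendices A and B.

### 4.1 Old audits cannot identify the new winner

The first statement covers Theorems 1 and 5 and Corollary 6 of Anonymous (2027). Let $E_j$ be the event that no audit occurs in rounds $\tau,\dots,\tau+j-1$, with $E_0$ the sure event.

**Theorem 1** (Stale coverage)**.** *Fix $d\ge1$, $p\in(0,1]$, $\lambda,\varepsilon>0$, $\Delta\in(0,1/2]$ and $\eta\in(0,1)$. There are a reset time $\tau$ and two piecewise-stationary linear environments $P_\pm$, with common deterministic contexts and losses in $[0,1]$, for which the following hold.*

*(i) The environments agree before $\tau$. From $\tau$ on they have opposite winners, each with margin $2\Delta$.*

*(ii) On a pre-reset event $\mathcal E$ of probability at least $1-\eta$, we have $G_t^{\rm all}\succeq\varepsilon^{-1}I$ for all $t\ge\tau$.*

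*(iii) For every causal router, $j\ge0$ and $H\ge1$,*

$$\max_\pm\mathbb E_\pm r_{\tau+j}(I_{\tau+j})\ge\Delta(1-p)^j,\qquad \max_\pm\mathbb E_\pm\sum_{t=\tau}^{\tau+H-1}r_t(I_t)\ge\Delta\frac{1-(1-p)^H}{p}.$$

*If $\Pr(E_j)>0$, then also $\max_\pm\mathbb E_\pm[r_{\tau+j}(I_{\tau+j})\mid\mathcal E\cap E_j]\ge\Delta$.*

Two runs that share their random coins act identically until a fresh audit arrives. Until then, one of them is wrong in every round.

### 4.2 Fresh audits bound the routing error

The second statement is Theorem 2 of Anonymous (2027).

**Theorem 2** (Fresh recovery)**.** *Assume (2), fix $\delta\in(0,1)$, and put*

$$P=\frac{K(K-1)}2,\qquad \beta_t=\sqrt{\log\frac{\det G_t}{\lambda^d}+2\log\frac P\delta}.$$

*With probability at least $1-\delta$, every $t\ge\tau$ satisfies*

$$r_t(I_t^+)\le b_t:=\sigma\beta_t\sqrt{u_t}+\lambda S\|G_t^{-1}x_t\|_2.$$

*Under (1), the same event gives $r_t^{\rm eval}(I_t^+)\le b_t+2\delta_{\rm audit}$.*

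On this event the selector picks the true winner whenever its margin exceeds $b_t$.

In the coordinates (3), the accumulated noise for a pair of experts is a vector $w$. The noise in the prediction is $\sigma\sqrt{u_t}\,w_1$, and the next audit changes only $w_1$ and the first diagonal entry of the design. One scalar inequality therefore controls the process in every dimension.

### 4.3 Routing bounds contain vector concentration

Theorem 2 concerns only the selected expert, so one might hope to prove it without controlling the whole noise vector. The next result limits that hope. It is not used to prove either theorem.

**Proposition 3** (Converse)**.** *Let $z_1,\dots,z_n$ be random vectors in the unit ball. Let each $\xi_s$ be $1$-sub-Gaussian given $z_1,\dots,z_s,\xi_1,\dots,\xi_{s-1}$. Put*

$$V=I+\sum_s z_sz_s^\top,\qquad N=\sum_s z_s\xi_s,\qquad Q=N^\top V^{-1}N,\qquad L=\log\det V+2\log\frac1\delta.$$

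*For each integer $k\ge2$, a single application of Theorem 2 gives, with probability at least $1-\delta$,*

$$\Big(1-\frac\beta k-\frac1{k^4}\Big)\sqrt Q\le\beta+\frac1k,\qquad\text{where }\beta=\sqrt{L+4\log k}.$$

When $L\le k$, this yields $Q\le(1+o(1))k$ as $k\to\infty$. The classical self-normalized inequality yields $Q\le k$ in the same situation.

## 5 Discussion and Limitations

**What is removed.** Table 1 compares our argument with the two simplest earlier proofs known to us that give the exact radius.

Table 1: **Ingredients of the upper bound.** All three routes also use the ridge identity, Ville's stopping argument and a union bound over pairs.

| Task | Abbasi-Yadkori et al. (2011) | Maran and Szepesvári (2026) | This paper |
|---|---|---|---|
| Quadratic form | Complete a square in $\mathbb R^d$ | Rank-one inverse formula | Read from (3) |
| Determinant | Gaussian integral over $\mathbb R^d$ | Rank-one determinant formula | Read from (3) |
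| Prediction noise | Weighted Cauchy–Schwarz | Weighted Cauchy–Schwarz | Read from (3) |
| Expectation step | Mix a $d$-parameter family of supermartingales | Bound the exponential moment of a quadratic | One scalar integral |

The change of basis is not an extra cost. The multivariate Gaussian integral and the rank-one determinant formula are themselves commonly proved by whitening. Aligning that whitening with the context lets it handle all three matrix tasks at once.

**Scope and limitations.** The gain is in prerequisites and computation, and we claim no new concentration inequality. A reader who takes the multivariate Gaussian integral as given will find the classical proof of similar length. The original proof of Theorem 1 was already short, so the saving there is small. As in the source, Theorem 2 concerns a known reset and does not cover the practical multi-scale router.

## 6 Conclusion

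The stale–fresh separation follows from two elementary observations. Before a fresh audit, coupled runs make the same choice in environments with opposite winners. After the reset, each audit acts on one coordinate, where the scalar normal mixture gives the exact bound.

## AI Use Statement

This paper was written by an AI system. Its proofs have not been formally verified.

## A Proofs of the Separation

### A.1 Coupling the two environments

*Proof of Theorem 1.* Let the contexts cycle through $e_1,\dots,e_d$, and give two experts the same noiseless loss $x_t^\top e_1/2$. If this continued forever, every direction would almost surely be audited infinitely often. Hence, for some deterministic $\tau$, the event $\mathcal E=\{G_\tau^{\rm all}\succeq\varepsilon^{-1}I\}$ has probability at least $1-\eta$. The design only increases afterwards, which proves (ii).

From $\tau$ on, use the context $e_1$. Give the experts parameters $(\frac12-\Delta)e_1$ and $(\frac12+\Delta)e_1$ under $P_+$, and swap them under $P_-$. This gives (i).

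Run the router in both environments with the same audit indicators and private randomness, and call the resulting excesses $r_t^\pm$. On $E_j$ the two runs have seen the same data, so they choose the same expert at time $\tau+j$. That expert loses in exactly one environment. Therefore

$$r^+_{\tau+j}+r^-_{\tau+j}\ge2\Delta\,\mathbf 1_{E_j}.\tag{4}$$

We have $\Pr(E_j)=(1-p)^j$, and a maximum is at least an average. The three claims in (iii) follow by taking the expectation of (4), the expectation of its sum over $0\le j<H$, and its conditional expectation given $\mathcal E\cap E_j$. □

### A.2 The scalar inequality

For $y\in\mathbb R$ and $h>0$, completing a square gives

$$f(y,h):=\frac{e^{y^2/(2h)}}{\sqrt h}=\frac1{\sqrt{2\pi}}\int_{\mathbb R}e^{zy-hz^2/2}\,dz.$$

**Lemma 4** (Scalar normal mixture)**.** *If $\mathbb Ee^{z\xi}\le e^{z^2/2}$ for all $z\in\mathbb R$, then $\mathbb Ef(y+c\xi,1+c^2)\le f(y,1)$ for all $y,c\in\mathbb R$.*

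*Proof of Lemma 4.* The integrand is nonnegative, so

$$\mathbb Ef(y+c\xi,1+c^2)=\frac1{\sqrt{2\pi}}\int_{\mathbb R}e^{zy-z^2/2}\;\mathbb E\big[e^{zc\xi-z^2c^2/2}\big]\,dz\le f(y,1).\qquad\square$$

### A.3 One coordinate per audit

*Proof of Theorem 2.* Fix a pair $i<j$, and write $v=v_{ij}$ and $\zeta_{ij,t}=\sigma\xi_t$. If $\sigma=0$, the noise vanishes almost surely and we take $\xi_t=0$. Since audits are independent, $\xi_t$ is $1$-sub-Gaussian given $(\mathcal G_t,A_t)$. Define the $\mathcal G_t$-measurable quantities

$$N_t=\sum_{s=\tau}^{t-1}A_sx_s\xi_s,\qquad M_t=\sqrt{\frac{\lambda^d}{\det G_t}}\,\exp\Big(\tfrac12N_t^\top G_t^{-1}N_t\Big).$$

*One round.* If $x_t=0$, then $M_{t+1}=M_t$ and the contrast is predicted without error. Otherwise take $C$ from (3), and put $w=CN_t$ and $c=A_t\sqrt{u_t}$. Then

$$CG_{t+1}C^\top=\operatorname{diag}(1+c^2,1,\dots,1),\qquad CN_{t+1}=(w_1+c\xi_t,w_2,\dots,w_d)^\top.$$

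Replacing each vector $a$ by $Ca$ and each matrix $G$ by $CGC^\top$ preserves all expressions $a^\top G^{-1}b$ and all ratios of determinants. Evaluating them in the new coordinates gives

$$x_t^\top G_t^{-1}N_t=\sqrt{u_t}\,w_1,\qquad N_t^\top G_t^{-1}N_t=\|w\|_2^2,\qquad \frac{M_{t+1}}{M_t}=\frac{f(w_1+c\xi_t,\,1+c^2)}{f(w_1,1)}.\tag{5}$$

The first identity shows that $w_1$ is $\mathcal G_t$-measurable, whichever $C$ was chosen. Thus $w_1$ and $c$ are fixed given $(\mathcal G_t,A_t)$. Lemma 4, applied conditionally, gives $\mathbb E[M_{t+1}\mid\mathcal G_t,A_t]\le M_t$.

*All rounds.* Let $T$ be the first time at which $M_t>P/\delta$. For $n\ge\tau$,

$$\frac P\delta\Pr(T\le n)\le\mathbb EM_{n\wedge T}=1+\sum_{t=\tau}^{n-1}\mathbb E\big[\mathbf 1_{\{T>t\}}(M_{t+1}-M_t)\big]\le1.$$

Letting $n\to\infty$, we have $M_t\le P/\delta$ for all $t\ge\tau$, except with probability at most $\delta/P$. By (5), this gives $|w_1|\le\|w\|_2\le\beta_t$ in every round with $x_t\ne0$.

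*The decision.* Put $\widehat v_t=\widehat\theta_{i,t}-\widehat\theta_{j,t}$. By definition, $G_t\widehat v_t=(G_t-\lambda I)v+\sigma N_t$. On the event just obtained, (5) therefore gives

$$|x_t^\top(\widehat v_t-v)|=\big|\sigma\sqrt{u_t}\,w_1-\lambda v^\top G_t^{-1}x_t\big|\le b_t.$$

By a union bound, this holds for all $P$ pairs and all $t\ge\tau$ with probability at least $1-\delta$. Reversing a pair changes only the sign of its error. The estimated contrast of $I_t^+$ against each other expert is nonpositive, so each true contrast is at most $b_t$. Hence $r_t(I_t^+)\le b_t$.

Finally, under (1), each evaluation contrast differs from the corresponding audit contrast by at most $2\delta_{\rm audit}$, because the common shift cancels. This proves the evaluation bound. □

## B Proof of the Converse

*Proof of Proposition 3.* Add a new coordinate with unit vector $e_0$. Take $K=2$, $p=\lambda=\sigma=1$, $S=1/k$ and $v_{12}=e_0/k$, and let expert 2 always have loss zero. After the reset, present $e_0$ without noise $k^4-1$ times. Then present the contexts $(0,z_s)$ with noises $\xi_s$, for $s=1,\dots,n$. The resulting design and estimated contrast parameter are

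$$G=\operatorname{diag}(k^4,V),\qquad \widehat v=\big((1-k^{-4})/k,\;V^{-1}N\big).$$

The claim is trivial when $Q=0$. Otherwise, let the next context be $x=(kQ,-N)$. It can be rescaled into the unit ball, since both sides of the bound in Theorem 2 are positively homogeneous in $x$.

The true contrast is $Q>0$ and the estimated contrast is $-Q/k^4<0$. The selector therefore chooses expert 1 and incurs excess $Q$. Since $V\succeq I$,

$$\sqrt{x^\top G^{-1}x}\le\frac Qk+\sqrt Q,\qquad \|G^{-1}x\|_2\le\frac Q{k^3}+\sqrt Q.$$

Also $\log\det G+2\log(1/\delta)=\beta^2$. On the event of Theorem 2,

$$Q\le\beta\Big(\frac Qk+\sqrt Q\Big)+\frac1k\Big(\frac Q{k^3}+\sqrt Q\Big).$$

Dividing by $\sqrt Q$ and rearranging completes the proof. □
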